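# Symmetry via Model Compression: Converse Theorems and Exact Minimal Widths

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal symmetries of an activation function allow a neural network to be narrowed without loss. We prove converses. Consider a network of any depth, with all widths at least six and with real-analytic activations $\mathbb R^{n}\to\mathbb R^{n}$ whose Jacobians are invertible somewhere. For almost every initialization, we find the least number of parameters of any differentiable model that makes the same predictions throughout training. Here training ranges over all data and all linear-span first-order methods, with separate coefficients for each weight matrix and bias. Saving even one parameter forces some activation to be equivariant for an orthogonal, unitary or compact symplectic group, and QR decompositions over $\mathbb R$, $\mathbb C$ and $\mathbb H$ attain the optimum. For locally Lipschitz activations that are gradients, and widths at least five, we also find the exact worst-case widths of the narrowest subnetwork. Both results follow from a rigidity theorem for subspaces invariant under gradient fields.

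## 1 Introduction

A radial activation commutes with the orthogonal group. The paper *Model Compression via Symmetries of the Parameter Space*, cited below as [MCS], turns this fact into an algorithm. Successive QR decompositions reduce the hidden widths to $n_i^{\rm red}=\min(n_i,n^{\rm red}_{i-1}+1)$ and keep the feedforward function. That paper leaves two questions open. Which other activations, and which other matrix decompositions, allow such a reduction? And how is training the small network related to ordinary, unprojected training of the large one?

Behind both lies a more basic question: is symmetry one way to obtain lossless compression, or the only way? A compressible network supplies a small invariant subspace for each choice of weights. Nothing in the definition relates the subspaces for different weights, and no group appears in it.

We show that the group can be reconstructed from these subspaces. The activations that arise have a *block symmetry*: the layer splits into a fixed part $E_0$ and matrix blocks $\mathbb F_j^{m_j\times c_j}$, with $\mathbb F_j\in\{\mathbb R,\mathbb C,\mathbb H\}$, and the activation commutes with isometries acting on the left of each block. The *width function* of such a symmetry is

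$$\beta(k)=\dim E_0+\sum_j(\dim_{\mathbb R}\mathbb F_j)\,c_j\min(m_j,kc_j).\tag{1.1}$$

Radial activations have one real block with one column, so $\beta(k)=\min(n,k)$.

**Theorem 1.1** (Informal version of Theorems 4.2 and 4.3)**.** *Consider networks with widths $(n_0,\dots,n_L)$, all at least six. In each case below, the activations have block symmetries, possibly trivial, whose width functions $\beta_i$ give the exact limit of compression.*

1. *Suppose the activations are locally Lipschitz gradient fields. For worst-case weights, the narrowest subnetwork has hidden widths $n_i^{\rm red}=\beta_i(n^{\rm red}_{i-1}+1)$.*
2. *Suppose the activations are analytic, with Jacobians invertible somewhere. A network with hidden widths $n_i^{\rm tr}=\beta_i(n_{i-1}+n_{i+1}+1)$ reproduces every training run in the sense of Definition 3.3. For almost every initialization, no differentiable model with fewer parameters does so.*

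No rate of compression is assumed, and no limit of large width is taken. In part 2 the competing model need not be a neural network.

Our contributions are:

1. A rigidity theorem that recovers a classical symmetry group from the invariant subspaces of gradient fields;
2. A classification of the locally Lipschitz gradient activations that admit narrower subnetworks for all weights, given at least five inputs;
3. The exact size of the smallest training-equivalent model, at every depth, under the hypotheses of part 2;
4. A block QR algorithm that attains both optima.

## 2 Related work

**Compression from symmetry.** The algorithm of [MCS] was developed by Ganev et al. (2021) and extended to general quivers and rescaling activations by Ganev & Walters (2022). Their training theorems concern projected gradient descent. Ziyin (2024) studies fixed spaces of reflections as invariant sets of training. Wang et al. (2025) use permutation symmetry for approximate compression of training, and Wang et al. (2026) approximately compress the functions of deep analytic networks. Activations on matrix blocks appear in Deng et al. (2021), and pairs of maps intertwined by an activation in Godfrey et al. (2022). We know of no earlier theorem that derives symmetry from compressibility.

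**Exact reductions of training.** Such reductions are known for orthogonally initialized deep linear networks (Yaras et al., 2023) and for quadratic models (Ziyin et al., 2026). Closest to Theorem 4.3 is Yi & You (2026), who classify quantities conserved by finite gradient steps in linear networks and, under further conditions, in ReLU networks and transformers. For linear networks with biases they find the threshold $n_{i-1}+n_{i+1}+1$. They treat plain gradient steps for specific architectures. We use a larger class of training methods, treat the activation as unknown, and bound the size of every competing model.

**Group actions and homogeneity.** Reducing a given representation to the fixed space of a generic stabilizer is classical (Luna & Richardson, 1979; Gorodski et al., 2004). Our problem is the inverse one, in which no group is given. Its closest relative is the homogeneity theorem for isoparametric submanifolds (Thorbergsson, 1991), which fails in low rank (Ferus et al., 1981). Building symmetries by parallel transport is an idea of Olmos (1993). Mendes & Radeschi (2016; 2019) obtain matrix algebras from quadratic invariants of foliations, and study the inverse invariant theory problem. We use the transport equation of Kato (1950). Appendix B uses the index method of Andreev et al. (1967); see also Hsiang & Hsiang (1970).

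## 3 Networks and block symmetries

### 3.1 Neural networks

A network with widths $\mathbf n=(n_0,\dots,n_L)$ has parameters $\mathbf W=(A_i,b_i)_{i=1}^L$ and activations $\sigma_i:\mathbb R^{n_i}\to\mathbb R^{n_i}$ for $0<i<L$. It computes

$$h_0=x,\qquad z_i=A_ih_{i-1}+b_i,\qquad h_i=\sigma_i(z_i),\qquad f(\mathbf W,x)=z_L.$$

The $2L$ arrays $A_i,b_i$ correspond to the edges of the neural quiver of [MCS]. They form a Euclidean space $\mathsf{Rep}(\mathbf n)$.

We call $\sigma$ a **gradient activation** if $\sigma=\nabla F$ for a $C^1$ function $F$. Examples are continuous pointwise and radial activations, softmax, and projections onto closed convex sets.

### 3.2 Block structures

Write $O_m(\mathbb F)$ for $O(m)$, $U(m)$ or $Sp(m)$, according as $\mathbb F$ is $\mathbb R$, $\mathbb C$ or $\mathbb H$. A **block structure** on a Euclidean space is an isometric identification

$$E=E_0\oplus\bigoplus_j\mathbb F_j^{m_j\times c_j},$$

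where each block has inner product $\operatorname{Re}\operatorname{tr}X^*Y$. Its **group** $G=\prod_jO_{m_j}(\mathbb F_j)$ acts by left multiplication and fixes $E_0$. Its **algebra** $\mathcal C$ consists of the right multiplications by $\bigoplus_j\mathbb F_j^{c_j\times c_j}$, acting as zero on $E_0$. Its width function is (1.1). Note that $\beta(k)<\dim E$ exactly when $m_j>kc_j$ for some $j$.

A **standard subspace** is a $\mathcal C$-stable subspace containing $E_0$. Equivalently, it is given by $\mathbb F_j$-subspaces $M_j\subseteq\mathbb F_j^{m_j}$, and consists of the vectors whose $j$-th block has all columns in $M_j$. We use four facts of linear algebra.

- **(F1)** Two vectors are in one $G$-orbit exactly when they have the same $E_0$-component and the same Gram matrices $X_j^*X_j$.
- **(F2)** The smallest standard subspace containing $k$ given vectors has dimension at most $\beta(k)$, with equality for almost all choices.
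- **(F3)** A standard subspace is the fixed space of the element of $G$ acting as $+1$ on each $M_j$ and $-1$ on each $M_j^\perp$. Hence every $G$-equivariant map preserves it.
- **(F4)** A linear isometry from a standard subspace into $E$ extends to an element of $G$ exactly when it fixes $E_0$ pointwise and commutes with $\mathcal C$.

**Definition 3.1.** A **block symmetry** of $\sigma:\mathbb R^n\to\mathbb R^n$ is an $n$-dimensional space $E$ with a block structure, together with linear isometries $S,T:E\to\mathbb R^n$, such that $T^{-1}\sigma S$ is $G$-equivariant. It is **aligned** if $S=T$.

A block symmetry of $\sigma_i$ gives an orthogonal action of $G$ on $\mathsf{Rep}(\mathbf n)$ that preserves $f$:

$$[b_i\ A_i]\mapsto SgS^{-1}[b_i\ A_i],\qquad A_{i+1}\mapsto A_{i+1}Tg^{-1}T^{-1}.\tag{3.1}$$

In the aligned case this is the change-of-basis action of [MCS].

### 3.3 Two notions of lossless compression

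**Definition 3.2.** A **subnetwork** of $\mathbf W$ is a family of linear subspaces $U_i\subseteq\mathbb R^{n_i}$, with $U_0$ and $U_L$ the whole spaces, such that $A_iU_{i-1}+b_i\subseteq U_i$ and $\sigma_i(U_i)\subseteq U_i$. Its widths are the numbers $\dim U_i$.

Restricting the weights and activations to a subnetwork preserves the feedforward function. The algorithm of [MCS] produces a subnetwork in this sense.

The second notion refers only to predictions. A **model** is a function $g(\theta,x)\in\mathbb R^{n_L}$, differentiable in $\theta$, together with an initial value $\theta^0$. Its parameters are divided into groups $\theta_e\in\mathbb R^{p_e}$, one for each of the $2L$ edges $e$.

**Definition 3.3.** A **training run** is a finite sequence of examples $(x_t,y_t)$ and real coefficients $\alpha_{t,e},\eta_{t,s,e}$. It acts on a model by

$$\theta_e^{t+1}=\alpha_{t,e}\,\theta_e^0-\sum_{s\le t}\eta_{t,s,e}\,\nabla_e\mathcal L_s(\theta^s),\qquad \mathcal L_s(\theta)=\tfrac12|g(\theta,x_s)-y_s|^2.$$

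Two models are **training-equivalent** if they compute the same function of $x$ at every step of every run.

These are the linear-span methods of first-order optimization (Nesterov, 2004), with weight decay and separate coefficients for each edge. They include minibatch gradient descent, momentum, restarts and iterate averaging. They do not include Adam.

## 4 Main theoretical results

### 4.1 Invariant subspaces force symmetry

Let $\mathcal F$ be any set of $C^1$ functions with locally Lipschitz gradients on a finite-dimensional Euclidean space $E$. A linear subspace $U$ is **invariant** if $\nabla F(U)\subseteq U$ for all $F\in\mathcal F$. The **hull** $\langle x\rangle$ of a tuple $x\in E^k$ is the smallest invariant subspace containing its entries. Set

$$w(k)=\max_{x\in E^k}\dim\langle x\rangle.$$

A six-tuple is **regular** if its hull has dimension $w(6)$.

If the group of a block structure preserves every $F\in\mathcal F$, then $w(k)\le\beta(k)$ by (F2) and (F3). From six vectors on, this accounts for all of the compression.

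**Theorem 4.1.** *There is a block structure on $E$, with $m_j>6c_j$ for all $j$, whose group preserves every $F\in\mathcal F$ and such that:*

1. *$w(k)=\beta(k)$ for every $k\ge6$.*
2. *Every invariant subspace containing a regular six-tuple is standard.*

*In particular, if every six vectors lie in a proper invariant subspace, then there is at least one block.*

The proof (Appendix C) has three steps. First, parallel transport between hulls preserves every $F$, because the gradients are tangent to the hulls and the motion is normal to them. Second, we hold four of the six vectors fixed. Transport around a small loop then lies in a generic stabilizer of four vectors, whose identity component is a product of classical groups. Third, we use the two remaining vectors to extend the matrix algebra of these groups from one hull to all of $E$.

### 4.2 Subnetworks and the block QR decomposition

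**Algorithm 1:** Block QR reduction (`BlockQR`)

```
input  : vectors u_1, ..., u_k in a space E with a block structure
output : a standard subspace of dimension β(k) containing them
for each block j do
    X ← [ j-th block of u_1 | ... | j-th block of u_k ]
    Q_j, R_j ← QR-decomp(X, mode = complete)       // over F_j
    M_j ← span of the first min(m_j, k c_j) columns of Q_j
end
return the standard subspace given by the M_j
```

The element $(Q_j)\in G$ carries a fixed coordinate subspace onto the output. By equivariance, the restricted activation in these coordinates does not depend on the weights.

**Theorem 4.2.** *Suppose $n_0,\dots,n_{L-1}\ge5$ and each $\sigma_i$ is a locally Lipschitz gradient activation. Then the $\sigma_i$ have aligned block symmetries with the following properties. Set*

$$n_0^{\rm red}=n_0,\qquad n_i^{\rm red}=\beta_i(n_{i-1}^{\rm red}+1)\quad(0<i<L),\qquad n_L^{\rm red}=n_L.$$

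1. *Every $\mathbf W$ has a subnetwork of widths $\mathbf n^{\rm red}$, computed by one call of Algorithm 1 per hidden layer.*
2. *For $\mathbf W$ in a nonempty open set, every subnetwork has width at least $n_i^{\rm red}$ in each layer $i$. If the activations are analytic, this set can be taken to have full measure.*

### 4.3 Compression of training

**Theorem 4.3.** *Suppose $n_0,\dots,n_L\ge6$ and each $\sigma_i$ is real-analytic, with invertible Jacobian at some point. Then the $\sigma_i$ have block symmetries with the following properties. Set*

$$n_0^{\rm tr}=n_0,\qquad n_i^{\rm tr}=\beta_i(n_{i-1}+n_{i+1}+1)\quad(0<i<L),\qquad n_L^{\rm tr}=n_L.$$

1. *Every $\mathbf W$ is training-equivalent to a network of widths $\mathbf n^{\rm tr}$, computed without data by one call of Algorithm 1 per hidden layer.*
2. *For almost every $\mathbf W$, every training-equivalent model has at least $n_i^{\rm tr}n_{i-1}^{\rm tr}$ parameters in the group of $A_i$, and at least $n_i^{\rm tr}$ in the group of $b_i$.*

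The activations here need not be gradients. Part 1 holds for every choice of block symmetries. So $n_i^{\rm tr}$ is the minimum of $\beta(n_{i-1}+n_{i+1}+1)$ over all block symmetries of $\sigma_i$, and we obtain:

**Corollary 4.4.** *Under the hypotheses of Theorem 4.3, the following are equivalent.*

1. *For a set of initializations of positive measure, some training-equivalent model has fewer parameters.*
2. *For every initialization, some narrower network is training-equivalent.*
3. *Some $\sigma_i$ has a block symmetry with a block $\mathbb F^{m\times c}$ such that $m>c\,(n_{i-1}+n_{i+1}+1)$.*

## 5 Examples

In the first four examples, the hypotheses of the theorem being applied are understood.

**Radial activations.** Every block structure has $\beta(k)\ge\min(n,k)$, so the radial one is optimal. Theorem 4.2 returns the widths of [MCS], and Theorem 4.3 gives $n_i^{\rm tr}=\min(n_i,n_{i-1}+n_{i+1}+1)$. For $\mathbf n=(8,256,8)$, hidden width $9$ preserves the function. Preserving training requires width $17$, which reduces $4360$ parameters to $297$. For $\mathbf n=(8,256,256,8)$ and almost every initialization, no training-equivalent model saves a parameter.

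**Pointwise activations.** Let $\sigma$ apply a non-affine analytic function $s$ to each coordinate, and suppose $\sigma g=g'\sigma$ with $g,g'$ orthogonal. Then $g$ conjugates the diagonal matrix $D\sigma(v)^TD\sigma(v)$ to another diagonal matrix. The entries $s'(v_j)^2$ are distinct for generic $v$, so $g$ is a signed permutation. Hence networks with tanh, GELU or SiLU almost surely have no smaller training-equivalent model.

**Interchangeable neurons.** Let $\sigma=\nabla F$ commute with coordinate permutations, and suppose $w(k)<n$ for some $k\ge6$. By Theorem 4.1, the Lie algebra of orthogonal symmetries of $F$ is a nonzero $S_n$-submodule of
$$\mathfrak{so}(n)=\mathfrak{so}(\mathbf 1^\perp)\oplus(\mathbf 1\wedge\mathbf 1^\perp).$$
The summands are irreducible and non-isomorphic, and brackets of the second span the first. So $F$ is invariant under $SO(\mathbf 1^\perp)$, and depends only on the mean and norm of its argument. Conversely, such an $F$ has $w(k)\le k+1$. Thus the only compressible permutation-equivariant gradient activations have the form of layer normalization.

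**Theorem 4.2 needs gradients.** The rescaling activation $\sigma(v)=(1+\sum_jv_j^4)\,v$ preserves every subspace (cf. Ganev & Walters, 2022). It has only finitely many orthogonal symmetries: $D\sigma(0)=I$ forces $g=g'$, and then $g$ preserves $\sum_j v_j^4$. Theorem 4.3 applies to it, and shows that its training almost surely cannot be compressed.

**Some lower bound on $k$ is needed.** Let $E$ be the $15$-dimensional space of quaternionic Hermitian $3\times3$ matrices, with the gradient activation $\sigma(X)=X^2$. Given two matrices, diagonalize the first by $Sp(3)$. Diagonal conjugations then make two of the three upper entries of the second real, and the third complex. Both now lie in the invariant subspace of complex Hermitian matrices, so $w(2)\le9$.

However, every aligned block symmetry has $\beta(2)=15$. A block with $m>2c$ would have $c\dim_{\mathbb R}\mathbb F\le4$, and would give an involution of this Jordan algebra with a fixed space of dimension at least $11$. All automorphisms are conjugations by $Sp(3)$ (Faraut & Korányi, 1994), and the involutions among them have fixed spaces of dimension $7$ or $9$.

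## 6 Conclusions and future work

For the activations and the two notions of compression considered here, the method of [MCS] is complete once it is extended to several columns and to $\mathbb C$ and $\mathbb H$. Symmetry determines the optimal widths, and no other matrix decomposition improves on QR.

The results have limits. We do not know the least number that can replace six in Theorem 4.1; it is at least three. The lower bound of Theorem 4.3 uses the whole class of runs in Definition 3.3, and we have not proved it for plain gradient descent alone. Its hypotheses exclude ReLU and softmax, which Theorem 4.2 covers. Theorem 4.2 concerns subnetworks, so it does not exclude an unrelated smaller network with the same function, as occurs for polynomial activations. Finally, our results do not constrain approximate compression, or compression at special initializations.

## References

E. M. Andreev, E. B. Vinberg, and A. G. Elashvili. Orbits of greatest dimension in semi-simple linear Lie groups. *Funct. Anal. Appl.*, 1:257–261, 1967.

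[MCS] Anonymous. Model compression via symmetries of the parameter space. Manuscript under double-blind review.

C. Deng, O. Litany, Y. Duan, A. Poulenard, A. Tagliasacchi, and L. Guibas. Vector neurons: A general framework for SO(3)-equivariant networks. *ICCV*, 2021.

J. Faraut and A. Korányi. *Analysis on Symmetric Cones*. Oxford University Press, 1994.

D. Ferus, H. Karcher, and H.-F. Münzner. Cliffordalgebren und neue isoparametrische Hyperflächen. *Math. Z.*, 177:479–502, 1981.

I. Ganev, T. van Laarhoven, and R. Walters. Universal approximation and model compression for radial neural networks. arXiv:2107.02550, 2021.

I. Ganev and R. Walters. Quiver neural networks. arXiv:2207.12773, 2022.

C. Godfrey, D. Brown, T. Emerson, and H. Kvinge. On the symmetries of deep learning models and their internal representations. *NeurIPS*, 2022.

C. Gorodski, C. Olmos, and R. Tojeiro. Copolarity of isometric actions. *Trans. Amer. Math. Soc.*, 356:1585–1608, 2004.

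W.-C. Hsiang and W.-Y. Hsiang. Differentiable actions of compact connected classical groups II. *Ann. of Math.*, 92:189–223, 1970.

T. Kato. On the adiabatic theorem of quantum mechanics. *J. Phys. Soc. Japan*, 5:435–439, 1950.

D. Luna and R. W. Richardson. A generalization of the Chevalley restriction theorem. *Duke Math. J.*, 46:487–496, 1979.

R. Mendes and M. Radeschi. Singular Riemannian foliations and their quadratic basic polynomials. arXiv:1611.02067, 2016.

R. Mendes and M. Radeschi. Laplacian algebras, manifold submetries and the inverse invariant theory problem. arXiv:1908.05796, 2019.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

C. Olmos. Isoparametric submanifolds and their homogeneous structures. *J. Differential Geom.*, 38:225–234, 1993.

G. Thorbergsson. Isoparametric foliations and their buildings. *Ann. of Math.*, 133:429–446, 1991.

H.-Y. Wang, D. Luo, T. Poggio, I. L. Chuang, and L. Ziyin. A universal compression theory for lottery ticket hypothesis and neural scaling laws. arXiv:2510.00504, 2025.

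H.-Y. Wang, M. Wang, and L. Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752, 2026.

C. Yaras, P. Wang, W. Hu, Z. Zhu, L. Balzano, and Q. Qu. The law of parsimony in gradient descent for learning deep linear networks. arXiv:2306.01154, 2023.

J. Yi and L. You. Lost in discretization: Which conservation laws survive gradient steps? arXiv:2612.47272, 2026.

L. Ziyin. Symmetry induces structure and constraint of learning. *ICML*, 2024.

L. Ziyin, Y. Xu, T. Poggio, and I. Chuang. Neural quadratic forms: A unified minimal model for sudden learning and scaling laws. arXiv:2608.13335, 2026.

## A Organization of appendices

Appendix B describes the stabilizer of four generic vectors. Appendix C uses this to prove Theorem 4.1. Appendices D and E deduce Theorems 4.2 and 4.3. Apart from textbook material, the only outside result in these proofs is Fact B.1.

## B Generic stabilizers

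The **index** of a representation $V$ of a simple Lie algebra is the ratio $\operatorname{tr}_V(X^2)/\operatorname{tr}((\operatorname{ad}X)^2)$ of its trace form to the Killing form. It is additive in $V$. We need the following part of the table of Andreev et al. (1967).

**Fact B.1.** *Up to automorphisms of the algebra, the nontrivial irreducible representations of complex simple Lie algebras with index at most $1/4$ are:*

| Representation | Index |
|---|---|
| $\mathfrak{sl}_m$ on $\mathbb C^m$, $m\ge2$ | $1/(2m)$ |
| $\mathfrak{sp}_{2m}$ on $\mathbb C^{2m}$, $m\ge2$ | $1/(2m+2)$ |
| $\mathfrak{so}_m$ on $\mathbb C^m$, $m\ge6$ | $1/(m-2)$ |
| $\mathfrak{so}_7$ on spinors $\mathbb C^8$ | $1/5$ |
| $\mathfrak g_2$ on $\mathbb C^7$, $\mathfrak{so}_{10}$ on $\mathbb C^{16}$, $\mathfrak e_6$ on $\mathbb C^{27}$ | $1/4$ |

**Lemma B.2.** *Let $K$ be the group of all linear isometries of a Euclidean space $U$ that preserve a given set of continuous functions. There is a block structure $U=U_0\oplus\bigoplus_j\mathbb F_j^{m_j\times c_j}$ whose group lies in $K$, with $m_j>4c_j$, and with $c_j\ge2$ when $\mathbb F_j\ne\mathbb R$, such that for almost every $y\in U^4$:*

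1. *the $4c_j$ columns of $y$ in block $j$ are independent over $\mathbb F_j$;*
2. *the identity component of the stabilizer $K_y$ lies in $\prod_jO_{m_j}(\mathbb F_j)$.*

*Proof.* The group $K$ is compact. Its Lie algebra $\mathfrak k$ is the sum of its center and its simple ideals, and these are orthogonal for the norm $\|X\|^2=-\operatorname{tr}_UX^2$. Call a simple ideal $\mathfrak s$ *small* if its index on $U$ is at most $1/4$. Its support $U_{\mathfrak s}=\mathfrak sU$ is $\mathfrak k$-stable, and $\mathfrak s$ acts trivially on $U_{\mathfrak s}^\perp$.

**Small ideals give blocks.** In the complexification of $U$, irreducible summands not of real type occur in pairs. This excludes $\mathbb C^{16}$ and $\mathbb C^{27}$. Inequivalent real summands from the table are available only for $\mathfrak{so}(6)$, $\mathfrak{so}(7)$ and $\mathfrak{so}(8)$, where any two have total index above $1/4$. So a small ideal acts on its support in one of two ways:

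- as $\mathfrak{so}(m)$, $\mathfrak{su}(m)$ or $\mathfrak{sp}(m)$ on $\mathbb F^{m\times c}$, with index $c/(m-2)$, $c/m$ or $c/(m+1)$ respectively;
- as $\mathfrak g_2$ on $\mathbb R^7$, or $\mathfrak{spin}(7)$ on $\mathbb R^8$.

In all cases $\dim U_{\mathfrak s}\ge6$. Suppose the group of $\mathfrak s$ is transitive on the unit sphere of $U_{\mathfrak s}$. Then the functions are $O(U_{\mathfrak s})$-invariant, so $\mathfrak s$ is an ideal of the simple algebra $\mathfrak{so}(U_{\mathfrak s})\subseteq\mathfrak k$, and equals it. This eliminates the second case, and also $c=1$ with $\mathbb F\neq\mathbb R$.

In the remaining cases $m\ge4c-1>c$. The group of $\mathfrak s$ therefore has the same orbits as $O_m(\mathbb F)$, and so $O_m(\mathbb F)\subseteq K$.

The operators on $\mathbb F^{m\times c}$ that commute with $\mathfrak s$ are the right multiplications. Hence another simple ideal acting nontrivially on $U_{\mathfrak s}$ has dimension at most $\dim O_c(\mathbb F)<\dim\mathfrak s$. If the supports of two small ideals intersected nontrivially, each ideal would have smaller dimension than the other. The projections onto the supports commute, so the supports are orthogonal. We take them as the blocks.

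**Choice of $y$.** We require that:

- the orbit of $y$ has maximal dimension;
- in each block, the matrix $[Y_1\,Y_2\,Y_3\,Y_4]$ formed by the components of $y$ has full rank;
- in each block, $Y_1^*Y_2$, $Y_1^*Y_3$, $Y_1^*Y_4$ generate $\mathbb F^{c\times c}$ as a real algebra.

Each condition is Zariski open and can be met. For the last, the three products take arbitrary values, and $\mathbb F^{c\times c}$ has three generators. For $\mathbb H$, take $\operatorname{diag}(1+\mathrm i,\dots,c+\mathrm i)$, a cyclic permutation matrix, and $\mathrm jI$. For $\mathbb C$ omit $\mathrm jI$, and for $\mathbb R$ omit $\mathrm i$ as well.

**The stabilizer on a block.** Let $X\in\mathfrak k$ satisfy $Xy=0$. On a block, $X$ acts as $Y\mapsto aY+Yb$, with $a$ and $b$ skew-Hermitian. Then

$$0=(aY_1+Y_1b)^*Y_l+Y_1^*(aY_l+Y_lb)=[Y_1^*Y_l,\,b].$$

So $b$ is central. It is zero, or an imaginary scalar when $\mathbb F=\mathbb C$. Thus the restriction of $X$ to the block, extended by zero, lies in $\operatorname{Lie}O_m(\mathbb F)\subseteq\mathfrak k$ and annihilates $y$. Subtract these restrictions from $X$. We obtain $X'\in\mathfrak k_y$ that vanishes on all blocks, and is therefore orthogonal to all small ideals.

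**The remainder vanishes.** Near $y$ the stabilizer algebras have constant dimension, so they vary smoothly. Given $v\in U^4$, choose a smooth path $X_t\in\mathfrak k_{y+tv}$ with $X_0=X'$. Differentiating $X_t(y+tv)=0$ gives $X'v\in\mathfrak ky$. So $X'$ maps $U^4$ into $\mathfrak ky\cong\mathfrak k/\mathfrak k_y$, where it acts as $\operatorname{ad}X'$. It follows that

$$4\|X'\|^2=-\operatorname{tr}_{\mathfrak k/\mathfrak k_y}(\operatorname{ad}X')^2\le-\operatorname{tr}_{\mathfrak k}(\operatorname{ad}X')^2.$$

The components of $X'$ lie in the center and in ideals of index greater than $1/4$. So the right side is less than $4\|X'\|^2$ unless $X'=0$. This proves part 2.

Finally, move the blocks with $m\le4c$ into $U_0$. In those blocks the columns of $y$ span $\mathbb F^m$, so the identity component of $K_y$ acts trivially on them. $\square$

## C Proof of Theorem 4.1

### C.1 Hulls and transport

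A *term* is a map $E^k\to E$ built from the coordinate projections by linear combinations and by applying gradients $\nabla F$. Terms are locally Lipschitz, and $\langle x\rangle$ is the set of their values at $x$. Terms that are independent at $x$ stay independent nearby. Hence the regular six-tuples form an open set, and on it the orthogonal projection onto $\langle x\rangle$ is locally Lipschitz in $x$.

An **embedding** of an invariant subspace $U$ is a linear isometry $\varphi:U\to E$ with invariant image, such that $F\circ\varphi=F|_U$ for all $F\in\mathcal F$. The gradient of $F|_U$ is the restriction of $\nabla F$. So embeddings commute with the gradients and carry hulls to hulls. A limit of embeddings is an embedding.

**Lemma C.1.** *Let $P(t)$ be a Lipschitz path of orthogonal projections onto invariant subspaces $U_t$. Define its **transport** by $\dot Q=[\dot P,P]Q$ and $Q(0)=I$. Then $Q(t)$ restricts to an embedding of $U_0$ onto $U_t$. For every Lipschitz path $s(t)\in U_t$ we have, almost everywhere,*

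$$\tfrac{d}{dt}(Q^{-1}s)=Q^{-1}P\dot s.\tag{C.1}$$

*In particular, transport fixes every vector that lies in all the $U_t$.*

*Proof.* The commutator is skew, so $Q$ is orthogonal. Differentiating $P^2=P$ gives $P\dot PP=0$ and $[[\dot P,P],P]=\dot P$. Thus $Q^{-1}PQ$ is constant, and $Q(t)U_0=U_t$. If $s=Ps$, then $[\dot P,P]s=\dot Ps=\dot s-P\dot s$, which gives (C.1).

For $s=Qa$ with $a\in U_0$, equation (C.1) says that $\dot s\perp U_t$. Since $\nabla F(s)\in U_t$, the function $F(s(t))$ is constant. $\square$

### C.2 Extending invariants from one hull

Choose a regular six-tuple $(y,x^\circ)\in E^4\times E^2$, and let $U$ be its hull. Let $K$ be the group of isometries of $U$ preserving all $F|_U$. Small perturbations of the tuple inside $U^6$ have the same hull. We may therefore assume that $y$ satisfies Lemma B.2, for a block structure

$$U=U_0\oplus\bigoplus_j\mathbb F_j^{(4c_j+r_j)\times c_j},\qquad r_j\ge1.\tag{C.2}$$

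Choose coordinates in which the columns of $y$ span the first $4c_j$ coordinates. Let $V$ be the sum of $U_0$ and the first $4c_j$ rows of every block. This gives a second block structure

$$U=V\oplus\bigoplus_j\mathbb F_j^{r_j\times c_j},\tag{C.3}$$

with group $G_U$ and algebra $\mathcal C$. Let $H$ be the identity component of $K_y$. Then $H\subseteq G_U\subseteq K_y$.

Let $B=B_1\times B_2\subset E^2$ be a product of small open balls around $x^\circ$. For $x\in B$, set $U_x=\langle y,x\rangle$. Let $Q_{x\to x'}:U_x\to U_{x'}$ be transport along the segment from $x$ to $x'$, and write $Q_x=Q_{x^\circ\to x}$. These maps fix $y$, and they are close to the identity when $B$ is small. Since $H$ is open in $K_y$, we can choose $B$ so that

$$Q_{x'}^{-1}Q_{x\to x'}Q_x\in H\qquad\text{for all }x,x'\in B.\tag{C.4}$$

**Lemma C.2.** *Let $q$ be an $H$-invariant linear or quadratic form on $U$. There is a form $\tilde q$ of the same degree on $E$ such that $\nabla\tilde q\circ Q_x=Q_x\circ\nabla q$ for all $x\in B$.*

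*Proof.* Transport that changes only $x_2$ fixes $x_1$. By (C.4), the number $q(Q_x^{-1}x_1)$ is therefore independent of $x_2$. Call it $\tilde q(x_1)$.

Let $v\in U_x\cap B_1$. Along the segment from $x$ to $(v,x_2)$, the hull is contained in $U_x$ and has the same dimension. So it equals $U_x$, and the transport is the identity. By (C.4),

$$\tilde q(v)=q(Q_x^{-1}v).\tag{C.5}$$

Taking $v=x_1+tx_2$ shows that $\tilde q$ is a polynomial of degree at most two on each segment of $B_1$ parallel to a vector of $B_2$. Now $B_2$ contains a basis of $E$. Lagrange interpolation in each coordinate of that basis shows that $\tilde q$ is locally a polynomial, and hence one polynomial on $B_1$. Extend it to $E$. Then (C.5) holds on all of $U_x$. In particular it holds on each line $\mathbb Rx_1$, so $\tilde q$ is homogeneous of the same degree as $q$.

Next let $\xi\perp U_x$. Let $R_t$ be transport from $x$ to $(x_1+t\xi,x_2)$, and let $P(t)$ be the projections along this path. Set $a(t)=R_t^{-1}(x_1+t\xi)$. By (C.1),
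$$|\dot a|=|P(t)\xi|=|(P(t)-P(0))\xi|=O(|t|).$$
So $a(t)=x_1+O(t^2)$, and (C.4) gives

$$\tilde q(x_1+t\xi)=q(Q_x^{-1}a(t))=\tilde q(x_1)+O(t^2).$$

Hence $\nabla\tilde q(x_1)\in U_x$. We may replace $x_1$ by any $v\in U_x\cap B_1$ without changing $U_x$. So the polynomial map $\nabla\tilde q$ preserves $U_x$. Differentiating (C.5) within $U_x$ finishes the proof. $\square$

**Lemma C.3.** *There is a block structure $E=V\oplus\bigoplus_j\mathbb F_j^{\nu_j\times c_j}$, with group $G'$, in which the blocks of (C.3) are the first $r_j$ rows. Moreover:*

1. *$r_j=\min(\nu_j,2c_j)$.*
2. *A linear isometry $U\to E$ that fixes $y$ and is sufficiently close to the inclusion is an embedding if and only if it is the restriction of an element of $G'$.*

*Proof.* Apply Lemma C.2 to the inner product with a vector $v\in V$. It shows that $Q_xv$ is independent of $x$. So $Q_x$ fixes $V$ pointwise.

Apply it next to the quadratic form of a self-adjoint $C\in\mathcal C$. It gives a self-adjoint operator $\tilde C$ on $E$ with

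$$\tilde CQ_x=Q_xC\qquad\text{for all }x\in B.\tag{C.6}$$

This equation determines $\tilde C$, because the spaces $U_x$ cover $B_1$. Hermitian matrices generate $\mathbb F^{c\times c}$ when $\mathbb F=\mathbb R$ or $c\ge2$. Hence $C\mapsto\tilde C$ extends to a homomorphism on all of $\mathcal C$ that respects adjoints and satisfies (C.6).

The unit of $\mathcal C$ goes to the projection onto $V^\perp$, since that projection satisfies (C.6). So $V^\perp$ is a unital $\mathcal C$-module. Decomposing $U^\perp$ orthogonally into simple modules $\mathbb F_j^{1\times c_j}$ gives the block structure. We now drop the tildes.

For $x\in B$, the tuple $(y,Q_x^{-1}x)$ has hull $U$. Standard subspaces of (C.3) are invariant by (F3), so no proper one contains $Q_x^{-1}x$. Applying $Q_x$, we find

$$U_x=V+\mathcal Cx_1+\mathcal Cx_2.\tag{C.7}$$

Thus the $\nu_j\times2c_j$ matrix of $x$ in block $j$ has rank $r_j$ for all $x$ in the open set $B$. This proves part 1.

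For part 2, let $\varphi$ be an isometry near the inclusion that fixes $y$, and set $x=\varphi(x^\circ)\in B$.

If $\varphi$ is an embedding, then $\varphi(U)=U_x$. The map $Q_x^{-1}\varphi\in K_y$ is near the identity, so it lies in $H$. Hence $\varphi$ fixes $V$ and commutes with $\mathcal C$, and it extends to $G'$ by (F4).

Conversely, suppose $\varphi$ extends to $G'$. Then $\varphi(U)=U_x$ by (C.7), and $Q_x^{-1}\varphi\in G_U\subseteq K$ by (F4). So $\varphi$ is an embedding. $\square$

### C.3 From local to global

Let $\Sigma$ be the real-analytic manifold of linear isometries $U\to E$ that fix $y$. Let $\mathcal I\subseteq\Sigma$ be the closed subset of embeddings.

Any $\varphi\in\mathcal I$ carries all the data of Section C.2 to the hull $\varphi(U)$ of $(y,\varphi x^\circ)$, so Lemma C.3 applies there too. Near each of its points, $\mathcal I$ therefore coincides with an orbit of a compact linear group, which is a real-analytic submanifold. Consequently
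$$\{g\in G':g|_U\in\mathcal I\}$$
is closed and is locally the zero set of analytic functions. It contains a neighborhood of the identity. By the identity theorem, it contains the identity component of $G'$. This step uses no analyticity of $\mathcal F$.

Rejoin the first $4c_j$ rows, which lie in $V$, to the blocks of Lemma C.3. We obtain

$$E=U_0\oplus\bigoplus_j\mathbb F_j^{(4c_j+\nu_j)\times c_j}.\tag{C.8}$$

Since $r_j=\min(\nu_j,2c_j)$, every $v\in E$ equals $ga$ for some $a\in U$ and some $g$ in the identity component of $G'$. Then $F(v)=F(a)$. The vectors $v$ and $a$ have the same $U_0$-component and the same Gram matrices in (C.8). On $U$, the function $F$ depends only on these data, by (F1) applied to (C.2). So the same holds on $E$, and the group of (C.8) preserves $F$. The width function of (C.8) satisfies

$$\beta(6)=\dim U_0+\sum_j(\dim_{\mathbb R}\mathbb F_j)\,c_j(4c_j+r_j)=\dim U=w(6).$$

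Move all blocks with $m_j\le6c_j$ into the fixed part $E_0$. This does not change $\beta(k)$ for $k\ge6$. Let $\mathcal C$ now denote the algebra of the resulting structure.

For a regular six-tuple $u$, the invariant subspace $E_0+\sum_a\mathcal Cu_a$ contains $u$ and has dimension at most $\beta(6)=w(6)$. So it equals $\langle u\rangle$. Let $U'$ be an invariant subspace containing $u$, and let $v\in U'$. For small $\varepsilon\ne0$, the tuple $(u_1+\varepsilon v,u_2,\dots,u_6)$ is also regular. Hence $U'$ contains $E_0$, $\mathcal Cu_1$ and $\mathcal C(u_1+\varepsilon v)$, and therefore $\mathcal Cv$. This proves part 2 of Theorem 4.1.

For $k\ge6$, extend $u$ to a $k$-tuple of full rank in every block. Its hull is standard, so it has dimension $\beta(k)$. This proves part 1. $\square$

## D Proof of Theorem 4.2

Write $\sigma_i=\nabla F_i$, and apply Theorem 4.1 to $\{F_i\}$. This gives an aligned block symmetry of $\sigma_i$.

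For part 1, apply Algorithm 1 to $b_i$ and the images under $A_i$ of a basis of $U_{i-1}$. The output $U_i$ has dimension $n_i^{\rm red}$ and is $\sigma_i$-invariant by (F3).

For part 2, the smallest subnetwork is given recursively by $U_i=\langle b_i,A_iU_{i-1}\rangle$. Suppose the earlier weights have been chosen so that $\dim U_{i-1}=n_{i-1}^{\rm red}\ge5$. Then $b_i$ and the images of a basis can be any tuple of $n_{i-1}^{\rm red}+1\ge6$ vectors. By Theorem 4.1, some choice gives $\dim U_i=n_i^{\rm red}$. This is again at least five, since $\beta_i(k)\ge\min(n_i,k)$.

Thus one $\mathbf W$ attains all the widths. Each $U_i$ is spanned by a fixed family of continuous functions of $\mathbf W$. The lower bounds therefore persist wherever finitely many Gram determinants are nonzero. This is an open condition, and it has full measure when those determinants are analytic. $\square$

## E Proof of Theorem 4.3

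### E.1 Closed pairs

Call subspaces $(Z,Y)$ of $\mathbb R^n$ a **closed pair** for $\sigma$ if

$$\sigma(Z)\subseteq Y\qquad\text{and}\qquad D\sigma(z)^TY\subseteq Z\quad\text{for all }z\in Z.$$

Differentiating the first condition also gives $D\sigma(z)Z\subseteq Y$.

Given a block symmetry, a **standard pair** is a pair $(SU,TU)$ with $U$ a standard subspace. Standard pairs are closed. Indeed, at points of $U$, the Jacobian of $T^{-1}\sigma S$ commutes with the reflection in (F3), and so does its transpose.

**Lemma E.1.** *Let $\sigma$ be analytic, with invertible Jacobian somewhere. There are a block symmetry of $\sigma$ and a nonzero analytic function $\Delta$ on $(\mathbb R^n\oplus\mathbb R^n)^6$ with the following property. A closed pair $(Z,Y)$ is standard whenever $\Delta$ is not identically zero on $(Z\oplus Y)^6$.*

*Proof.* Apply Theorem 4.1 on $\mathbb R^n\oplus\mathbb R^n$ to the two functions $|z|^2$ and $y^T\sigma(z)$. The invariant subspaces are exactly the sums $Z\oplus Y$ of closed pairs. Let $\Delta$ be the Gram determinant of terms that give a basis of the hull of some regular six-tuple. Every tuple with $\Delta\neq0$ is regular.

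The group $G$ preserves $|z|^2$, so it commutes with the projection onto the first summand. This projection therefore preserves $E_0$ and each block, and acts on a block as right multiplication by a Hermitian idempotent. After a unitary change of columns, block $j$ has $p_j$ columns in the first summand and $q_j$ in the second. Invariance of $y^T\sigma(z)$ says that $\sigma$ intertwines the two actions of $G$.

Choose $z$ with $D\sigma(z)$ invertible. Since $m_j>p_j$, some $\mathbb F_j$-line is orthogonal to the columns of $z$ in block $j$. The element of $G$ that negates this line and fixes its complement fixes $z$, so $D\sigma(z)$ intertwines its two actions. Comparing the dimensions of the $(-1)$-eigenspaces gives $p_j=q_j$.

The two summands thus carry the same block structure, which defines $S$ and $T$. The standard subspaces of $\mathbb R^n\oplus\mathbb R^n$ are exactly the sums of standard pairs. The claim follows from part 2 of Theorem 4.1. $\square$

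We fix these block symmetries for the $\sigma_i$. For $r\in\mathbb R^{n_L}$, set

$$\delta_L=r,\qquad\delta_i=D\sigma_i(z_i)^TA_{i+1}^T\delta_{i+1}.$$

The gradients of $r^Tf$ with respect to $A_i$ and $b_i$ are $\delta_ih_{i-1}^T$ and $\delta_i$. We always set $Y_0=\mathbb R^{n_0}$ and $Z_L=\mathbb R^{n_L}$. We write $Z\otimes Y$ for the span of the matrices $zy^T$ with $z\in Z$ and $y\in Y$.

### E.2 The upper bound

In hidden layer $i$, apply $S^{-1}$ to the columns of $[b_i\ A_i]$ and $T^{-1}$ to the rows of $A_{i+1}$. Algorithm 1, run on these $n_{i-1}+1+n_{i+1}$ vectors, gives a standard pair $(Z_i,Y_i)$ of dimension $n_i^{\rm tr}$. Then $\mathbf W$ lies in the subspace of $\mathsf{Rep}(\mathbf n)$ defined by

$$b_i\in Z_i,\qquad A_i\in Z_i\otimes Y_{i-1}\qquad(1\le i\le L).$$

At every point of this subspace, closedness gives $z_i\in Z_i$, $h_i\in Y_i$ and $\delta_i\in Z_i$. So the gradient for each edge lies in the subspace, and equals the gradient of the restricted loss. In orthonormal bases, the subspace is the parameter space of a network of widths $\mathbf n^{\rm tr}$ with the restricted activations. Every run has the same iterates in both networks. This proves part 1.

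### E.3 Predictions determine inner products of gradients

Write $\mathbf W=(A_i^0,b_i^0)_i$ for the initialization. Call a parameter *reachable* if some run produces it. For an edge $e$, let $\mathcal G_e$ be the span of the vectors $\nabla_e\,r^Tf(\theta,x)$, over all reachable $\theta$ and all $x$ and $r$.

Every such vector is a loss gradient, for the label $f(\theta,x)-r$. Runs can be concatenated, because one step can return to the initialization while all earlier gradients remain available. The reachable set is therefore the linear space

$$\mathcal R=\prod_e(\mathbb R\theta_e^0+\mathcal G_e).$$

**Lemma E.2.** *Every training-equivalent model has $p_e\ge\dim\mathcal G_e$.*

*Proof.* Let one run reach $\theta$ in the network and $\theta'$ in the other model $g$. Set $\gamma=\nabla_e\,r^Tf(\theta,x)$ and $\gamma'=\nabla_e\,r^Tg(\theta',x)$. The predictions agree, so one example produces both of these as loss gradients.

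Let a second run reach $\phi$ and $\phi'$. By concatenation, some run reaches $\phi+\varepsilon\gamma$ and $\phi'+\varepsilon\gamma'$, where only group $e$ is changed. Hence

$$\tilde r^Tf(\phi+\varepsilon\gamma,\tilde x)=\tilde r^Tg(\phi'+\varepsilon\gamma',\tilde x)$$

for all $\varepsilon$, $\tilde x$ and $\tilde r$. Differentiating at $\varepsilon=0$ shows that corresponding gradients of the two models have the same inner products. Their spans therefore have the same dimension. $\square$

### E.4 The reachable gradients form a two-sided subnetwork

A **two-sided subnetwork** of a parameter $(A_i,b_i)_i$ is a family of closed pairs $(Z_i,Y_i)$ for the $\sigma_i$ such that

$$b_i\in Z_i,\qquad A_iY_{i-1}\subseteq Z_i,\qquad A_i^TZ_i\subseteq Y_{i-1}\qquad(1\le i\le L).\tag{E.1}$$

**Lemma E.3.** *Almost every $\mathbf W$ has a two-sided subnetwork with $\mathcal G_{b_i}=Z_i$ and $\mathcal G_{A_i}=Z_i\otimes Y_{i-1}$ for all $i$.*

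*Proof.* Assume that, at $\mathbf W$ and $x=0$, each hidden layer has $D\sigma_i(z_i)$ invertible and $h_i\neq0$. Suitable biases achieve this, so by analyticity it holds for almost every $\mathbf W$.

Regard $z_i$ and $h_i$ as analytic functions on the vector space $\mathcal S=\mathcal R\times\mathbb R^{n_0}$. Let $Y_i$ be the span of the values of $h_i$. Let $Z_i=\mathcal G_{b_i}$, which is the span of the values of $\delta_i$. We prove by downward induction:

$$Z_i\ne0,\quad\text{and } z_i\text{ takes its values in }Z_i.\tag{$*_i$}$$

We first note a consequence of $(*_i)$. By adding an element of $Z_i$ to $b_i$, we can give $z_i$ any value in $Z_i$, whatever the values of $x$, $A_i$ and the earlier parameters. Now $\delta_i$ depends only on $z_i$, $r$ and the later parameters. So $\delta_i$ can be given any of its values independently of $x$, $A_i$ and the earlier parameters. In particular, $\mathcal G_{A_i}=Z_i\otimes Y_{i-1}$.

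Statement $(*_L)$ is clear. Assume $(*_{i+1})$ for some $i\ge1$. The matrix $A_{i+1}$ ranges over $\mathbb RA_{i+1}^0+Z_{i+1}\otimes Y_i$. So, for each fixed value $z$ of $z_i$, the vectors $A_{i+1}^T\delta_{i+1}$ span
$$Y^+=Y_i+(A_{i+1}^0)^TZ_{i+1}.$$
Hence $D\sigma_i(z)^TY^+\subseteq Z_i$.

The points of $\mathcal S$ where $D\sigma_i(z_i)$ is invertible are dense. At such a point, let $N$ be the image of the differential of $z_i$. Varying $b_i$ shows that $Z_i\subseteq N$. Differentiating $h_i\in Y_i$ shows that $D\sigma_i(z_i)N\subseteq Y_i$. Therefore

$$\dim Z_i\le\dim N\le\dim Y_i\le\dim Y^+\le\dim Z_i.$$

So $N=Z_i$ and $Y^+=Y_i$, and both are nonzero. By density, the differential of $z_i$ takes values in $Z_i$ everywhere. Since $z_i$ vanishes at the zero parameter, $(*_i)$ follows.

The values of $z_i$ fill $Z_i$, so the inclusions above show that $(Z_i,Y_i)$ is closed. The equality $Y^+=Y_i$ gives the last condition of (E.1). The first two follow from $(*_i)$ by taking $(A_i,b_i)$ to be $(0,b_i^0)$ and $(A_i^0,0)$. $\square$

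### E.5 The size of a two-sided subnetwork

**Lemma E.4.** *For almost every $\mathbf W$, every two-sided subnetwork has $\dim Z_i\ge n_i^{\rm tr}$ and $\dim Y_i\ge n_i^{\rm tr}$ in each hidden layer.*

*Proof.* Two-sided subnetworks are closed under intersection. Call the smallest one the *core* of $\mathbf W$, and denote it by $(Z_i,Y_i)_i$. It is generated by the operations in its definition, so its spaces are spanned by fixed families of analytic functions of $\mathbf W$. On an open set of full measure, they have maximal dimensions and vary continuously.

**Step 1: the core is almost always standard.** Set $D_l=D\sigma_l(b_l)$. The columns of

$$A_iD_{i-1}A_{i-1}\cdots D_1A_1\qquad\text{and}\qquad A_{i+1}^TD_{i+1}^TA_{i+2}^T\cdots D_{L-1}^TA_L^T$$

lie in $Z_i$ and $Y_i$ respectively. Fix biases that make every $D_l$ invertible. The two products involve disjoint sets of matrices $A_l$, and all widths are at least six. So the first six columns of both products can be prescribed arbitrarily.

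The function $\Delta$ of Lemma E.1, evaluated on these columns, is therefore a nonzero analytic function of $\mathbf W$. We obtain an open set $\mathcal W$ of full measure on which the core varies continuously and consists of standard pairs. Let $M_{ij}$ be the subspace that defines the pair of layer $i$ in block $j$. We may also require on $\mathcal W$ that $b_i$ has a nonzero component in each block, so that $M_{ij}\ne0$.

**Step 2: adjacent layers of the core are not both proper.** Fix $\mathbf W\in\mathcal W$, and suppose that $Y_{i-1}$ and $Z_i$ are both proper subspaces. Let $\Gamma$ be the product of the block groups of all hidden layers, acting orthogonally on $\mathsf{Rep}(\mathbf n)$ by (3.1). Let $s\in\Gamma$ be the reflection (F3) of the core. Its fixed space $\mathcal B\subseteq\mathsf{Rep}(\mathbf n)$ consists of the parameters that satisfy (E.1) for this family of subspaces. Set

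$$\mathfrak p=\{X\in\operatorname{Lie}\Gamma:sXs=-X\}.$$

For $\theta\in\mathcal B$, the formula $\Lambda_\theta(X)=X\theta$ defines a linear map $\Lambda_\theta:\mathfrak p\to\mathcal B^\perp$.

The core of any parameter near $\mathbf W$ is given by subspaces of the same dimensions as the $M_{ij}$. Every such family is obtained from the $M_{ij}$ by an element of $\exp\mathfrak p$, namely rotation through the principal angles. So the image of the smooth map $(X,\theta)\mapsto e^X\theta$ on $\mathfrak p\times\mathcal B$ contains an open set. This gives
$$\dim\mathfrak p\ge\dim\mathcal B^\perp.$$

Now let $\theta$ be any parameter with the same core as $\mathbf W$. If $X\in\mathfrak p$ and $X\theta=0$, then $e^{tX}$ preserves that core. So $X$ commutes with $s$, and $X=0$. Thus $\Lambda_\theta$ is injective, and hence invertible.

Let $\mathcal N\subseteq\mathcal B$ consist of the parameters whose only nonzero component is a matrix $A_i\in Z_i^\perp\otimes Y_{i-1}^\perp$. Such a matrix and its transpose vanish on the core, so adding an element of $\mathcal N$ to $\mathbf W$ leaves the core unchanged. Choose $\theta\in\mathbf W+\mathcal N$ orthogonal to $\mathcal N$. Choose $\zeta=\xi\eta^T\in\mathcal N$ nonzero. Then $\Lambda_\theta+t\Lambda_\zeta$ is invertible for every real $t$.

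For $X,X'\in\mathfrak p$, the bracket $[X,X']$ commutes with $s$, so it preserves $\mathcal N$. Writing $(\cdot,\cdot)$ for the inner product, we get

$$(X\theta,X'\zeta)-(X'\theta,X\zeta)=-(\theta,[X,X']\zeta)=0.$$

So $\Lambda_\theta^T\Lambda_\zeta$ is symmetric. The matrix $\Lambda_\theta^T\Lambda_\theta$ is positive definite, and $\Lambda_\theta^T\Lambda_\theta+t\Lambda_\theta^T\Lambda_\zeta$ is invertible for all real $t$. This forces $\Lambda_\theta^T\Lambda_\zeta=0$, and hence $\Lambda_\zeta=0$.

However, $\xi$ has a nonzero column in some $M_{ij}^\perp$. An infinitesimal rotation $X\in\mathfrak p$ of that column toward $M_{ij}\ne0$ gives $X\zeta=(X\xi)\eta^T\ne0$. This is a contradiction.

**Step 3: counting.** On $\mathcal W$ we have $\dim Z_i=\dim Y_i$. If these spaces are all of $\mathbb R^{n_i}$, there is nothing to prove. Otherwise, Step 2 shows that $Y_{i-1}$ and $Z_{i+1}$ are the whole spaces. By (E.1), the standard pair $(Z_i,Y_i)$ then contains all columns of $[b_i\ A_i]$ and all rows of $A_{i+1}$. By (F2), for almost every $\mathbf W$ its dimension is at least $\beta_i(n_{i-1}+n_{i+1}+1)=n_i^{\rm tr}$. $\square$

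Lemmas E.2, E.3 and E.4 now give, for almost every $\mathbf W$ and every training-equivalent model,

$$p_{A_i}\ge\dim Z_i\cdot\dim Y_{i-1}\ge n_i^{\rm tr}n_{i-1}^{\rm tr},\qquad p_{b_i}\ge\dim Z_i\ge n_i^{\rm tr}.$$

This proves part 2 of Theorem 4.3. $\square$
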